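# WHEN THE i-JOIN OF TWO BALANCED HYPERGRAPHS IS BALANCED

Claude

*Autonomous unpublished manuscript*

## Table of Contents

Abstract · Introduction · Background · Compositions · Decompositions · Conclusion · References

## Abstract

Carducci stated that the $i$-join of two balanced hypergraphs is balanced whenever they have compatible bicolorings. This statement fails for every $i$. We replace it by a necessary and sufficient condition, which holds for every $i$ and extends to $0,\pm1$ matrices.

In particular, the join is balanced if each of the two hypergraphs stays balanced when any one incidence at a joined vertex is deleted. Every balanced hypergraph without this property has an unbalanced join with one that has it. We also derive decomposition theorems, and show that a parity graph is balanced exactly when it has no induced octahedron.

## Introduction

Let $A$ be a zero-one matrix, and consider the set packing problem

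$$\text{(IP)}\qquad \max\ cx\quad\text{subject to}\quad Ax\le \mathbf 1,\quad x\ge 0,\quad x\text{ integer}.$$

Dropping the integrality requirement gives a linear program (LP).

**Definition:** $A$ is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. A hypergraph is balanced if its incidence matrix is balanced. A graph is balanced if the hypergraph of its maximal cliques is balanced.

Berge [2] proved that the feasible region of LP has integral vertices when $A$ is balanced. It is therefore useful to know how balanced matrices can be put together.

The $i$-join of graphs preserves perfection for $i=1$ (Bixby [3]) and for $i=2$ (Cornuéjols and Cunningham [10]). Carducci [5] extended this operation to hypergraphs. Her main result, Theorem 4 of [5], states that the $i$-join of two balanced hypergraphs is balanced if they have bicolorings which give opposite colors to corresponding joined vertices.

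Conforti, Cornuéjols and Rao [8] later obtained a decomposition theorem and a polynomial recognition algorithm for balanced matrices. These were extended to $0,\pm1$ matrices in [7]. Zambelli [16] gave an $O(N^9)$ recognition algorithm, where $N$ is the number of rows plus columns. The 1-joins and 2-joins used in [7, 8] are cuts of the incidence graph. Carducci's join is such a cut when, of each two corresponding vertices, one lies in only one of the edges being merged. The difficulties treated here arise when both lie in several.

The closest earlier result is due to Busolini, Durán and Safe [4, Proposition 5.2]. They determine when the 1-join of two *graphs* is balanced, and note that balancedness of the two graphs is not enough. They deduce that a distance-hereditary graph is balanced exactly when it has no induced octahedron $K_{2,2,2}$.

This paper settles the question for hypergraphs and for every $i$. Example 1 shows that Theorem 4 of [5] is false for every $i$, even for unimodular hypergraphs. Our results are as follows.

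* Theorem 1 gives the exact condition for the $i$-join of two balanced hypergraphs to be balanced.
* Theorem 2 gives a sharp sufficient condition which can be tested on each hypergraph separately in polynomial time.
* Proposition 1 shows that, when $i$ is part of the input, it is NP-complete to decide whether some matching of the joined vertices gives a balanced join.
* Proposition 2 answers negatively the question in [5] of whether two perfect graphs can always be 3-joined so as to preserve perfection.
* Theorems 3 and 4 replace one side of a join by a side of bounded size. The replacement is explicit for nondegenerate 1-joins and 2-joins. For balanced sides, one exists for every fixed $i$.
* Theorem 5 treats the whole split decomposition of a graph. It extends the octahedron theorem of [4] from distance-hereditary graphs to parity graphs.

## Background

The material in this section is standard. We allow repeated edges, empty edges and isolated vertices, none of which affects balancedness.

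**Definition:** The *incidence graph* $G(H)$ of a hypergraph $H$ is the bipartite graph whose *nodes* are the vertices and the edges of $H$. A vertex $x$ and an edge $E$ are joined by an *incidence* if $x\in E$. All paths and cycles of a hypergraph are taken in its incidence graph. A *hole* is a chordless cycle.

To include $0,\pm1$ matrices, we let each incidence have weight $+1$ or $-1$. In an ordinary hypergraph all weights are $+1$. Write $w(P)$ for the total weight of a path or cycle $P$. All congruences between weights are modulo 4.

**Definition** (Truemper [15]): A hole $C$ is *odd* if $w(C)\equiv2$. The hypergraph $H$ is *balanced* if it has no odd hole.

For ordinary hypergraphs this agrees with the earlier definition. Multiplying a row or column of the matrix by $-1$ does not affect balancedness.

In a balanced hypergraph, a cycle with a unique chord has weight $\equiv2$, because the chord divides it into two holes. Consequently, an incidence can be deleted without destroying balancedness if and only if it is not the unique chord of a cycle. This observation goes back to Conforti and Rao [9]; see also [1].

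## Compositions

**Definition:** An *$i$-factor* is a hypergraph with distinguished vertices $v_1,\dots,v_i$, called *terminals*, and a *base edge* $e=\{v_1,\dots,v_i\}$. The edges other than $e$ which contain $v_h$ are the *petals at port $h$*. The edges containing no terminal are *inner*. We require:

(i) no petal contains two terminals;

(ii) no vertex lies in petals at two different ports;

(iii) all incidences of $e$ and of the petals have weight $+1$.

We write a petal as its set of nonterminal vertices, which may be empty. A factor is *proper* if it has a nonempty petal at every port.

For a balanced $0,\pm1$ matrix, (iii) is only a normalization. First scale the terminal columns and the petal rows to make all terminal entries positive. Two petals containing $x$ then have the same sign at $x$, since they form a hole with $x$ and their terminal. Finally, scale the column of $x$.

**Definition** (Carducci [5]): Let $H_1,H_2$ be disjoint $i$-factors. Their *$i$-join* $H_1*H_2$ consists of their nonterminal vertices, their inner edges, and one *joined edge* $A\cup B$ for each petal $A$ of $H_1$ and petal $B$ of $H_2$ at the same port. The incidences of joined edges have weight $+1$.

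For $i=1$, a base edge $\{v_1\}$ can always be added harmlessly. The definition in [5] can also be read as letting the base edges take part in the pairing. This amounts to adding an empty petal at each port, so both readings are covered.

The $i$-join of two graphs is defined similarly. Each graph has a clique of $i$ terminals, with no other vertex adjacent to two of them. The terminals are deleted, and the remaining neighbors of corresponding terminals are made completely adjacent. If every terminal has a nonterminal neighbor, the clique hypergraph of the result is the $i$-join of the two clique hypergraphs. The petals at a port are the maximal cliques among the nonterminal neighbors of its terminal.

**Example 1:** Let neither factor have inner edges. At each port $h$, let $H_1$ have petals $\{a_h\},\{b_h\}$, and let $H_2$ have petals $\{c_h\},\{d_h\},\{c_h,d_h\}$.

With their terminals, the petals are intervals in the orders $a_h,v_h,b_h$ and $c_h,v_h,d_h$. Thus any set of vertices of a factor has an equitable bicoloring: color its terminals equitably, and alternate colors along each of these orders. By Ghouila-Houri's theorem [14], both factors are totally unimodular, and hence balanced.

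The hypothesis of Theorem 4 of [5] also holds. Give corresponding terminals opposite colors, using both colors on each base edge if $i\ge2$. Give every other vertex the color opposite to its terminal.

Nevertheless, the joined edges $\{a_h,c_h\}$, $\{a_h,d_h\}$ and $\{b_h,c_h,d_h\}$ form an odd hole with the vertices $a_h,c_h,d_h$. By symmetry, renumbering the terminals does not help. The argument in [5] breaks down because a petal, here $\{b_h\}$, can become empty in a subhypergraph.

We now describe everything that can go wrong.

**Definition:** A *strand* of a factor is a chordless path which contains no terminal and whose ends are two distinct petals. If its ends are at ports $g$ and $h$, possibly equal, its *folds* are its interior petals at port $g$ or $h$. A *link* is a strand with $g\ne h$ and no fold. An *apex at port $h$* is a two-node path consisting of a petal at $h$ and one of its nonterminal vertices.

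**Definition:** A *ring of length $m\ge1$* in $(H_1,H_2)$ consists of the following, with subscripts taken modulo $m$:

* distinct ports $h_1,\dots,h_m$;
* strands $Q_1,\dots,Q_m$, each in one of the factors, where $Q_t$ has its ends at $h_t$ and $h_{t+1}$;
* for each $t$ such that $Q_{t-1}$ and $Q_t$ lie in the same factor, an apex at $h_t$ in the other factor.

These strands and apexes are the *pieces* of the ring. Let $S$ be the set of their vertices. We require:

(R1) distinct pieces are disjoint and have no incidence between them;

(R2) if a strand has an interior petal at a port $g$, then the other factor has a petal at $g$ disjoint from $S$.

A ring of length 1 thus has one strand and one apex.

**Definition:** An *obstruction* is a ring of one of three kinds:

(a) length 1, with exactly one fold;

(b) even length, with exactly one fold in total;

(c) odd length at least 3, with no fold.

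**Lemma 1:** Let $Q$ be a strand with $f$ folds in a balanced factor. Then $w(Q)\equiv2f$ if its ends are at different ports, and $w(Q)\equiv2f+2$ otherwise.

**Proof:** Let the ends be at $g$ and $h$. Cut $Q$ at its folds into $f+1$ subpaths. A subpath with both ends at one port forms a hole with the terminal of that port, so its weight is $\equiv2$. A subpath with ends at different ports forms a hole with $v_g,e,v_h$, so its weight is $\equiv0$. The number of subpaths of the second kind is odd if $g\ne h$, and zero otherwise. ∎

**Lemma 2:** Every ring gives a hole of $H_1*H_2$. Suppose the factors are balanced and the ring has length $m$ and $f$ folds in total. Then this hole is odd if and only if $m=1$ and $f$ is odd, or $m\ge2$ and $f+m$ is odd.

**Proof:** Replace each interior petal of a strand by its union with a petal supplied by (R2). Now consider the two end petals at $h_t$. If they lie in different factors, replace them by their joined edge. If they are petals $A,A'$ of the same factor and the apex is $B,y$, replace them by the path $A\cup B,\ y,\ A'\cup B$.

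This gives a cycle whose set of vertices is $S$. The strands are chordless and (R1) holds, so each edge on the cycle meets $S$ only in its two neighbors on the cycle. Hence the cycle is a hole.

Its weight is $\sum w(Q_t)$ plus twice the number of apexes. The strands change factors an even number of times around the ring, so the number of apexes has the parity of $m$. By Lemma 1, the weight is $\equiv2f+4$ if $m=1$, and $\equiv2f+2m$ otherwise. ∎

**Theorem 1:** Let $i\ge1$, and let $H_1$ and $H_2$ be balanced $i$-factors. Then $H_1*H_2$ is balanced if and only if $(H_1,H_2)$ contains no obstruction.

The condition mentions neither the signs nor the lengths of the strands. An arbitrary hole of the join may cross between the factors many times at each port and may contain many folds. An obstruction has at most $i$ strands and at most one fold. Example 1 contains an obstruction of kind (a), and Example 2 below shows that no length can be omitted from the list.

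**Proof of Theorem 1:** An obstruction gives an odd hole by Lemma 2.

Conversely, let $C$ be a shortest odd hole of the join, and let $S$ be its set of vertices. The *trace* of an edge is its intersection with $S$. An edge of $C$ is *crossing* if its trace has one vertex in each factor.

1) *The hole has crossing edges, and its edges have distinct traces.*

A four-node cycle with two joined edges has weight 4, so $C$ is not such a cycle. If $S$ lay in one factor, replacing each joined edge of $C$ by its petal in that factor would therefore give distinct edges. They would form an odd hole of that factor. Thus $S$ meets both factors, and $C$ has at least two crossing edges. It follows that $|S|\ge3$, so the traces are distinct.

2) *The traces of two crossing edges at the same port intersect.*

Suppose that crossing edges $A\cup B$ and $A'\cup B'$ at one port have disjoint traces $\{x,y\}$ and $\{x',y'\}$, where $x,x',A,A'$ belong to $H_1$. Then $A\cup B'$ and $A'\cup B$ are joined edges with traces $\{x,y'\}$ and $\{x',y\}$.

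Removing the two original edges from $C$ leaves two paths of even weight. Their weights have sum $\equiv2$, so one has weight $\equiv0$ and the other has weight $\equiv2$.

Suppose first that the paths join $y$ to $x'$ and $y'$ to $x$. By symmetry, assume the first has weight $\equiv0$. It does not contain $A'\cup B$, since otherwise it would be the path $y,\ A'\cup B,\ x'$, of weight 2. Adding $A'\cup B$ to it gives a shorter odd hole.

Otherwise the paths join $y$ to $y'$ and $x$ to $x'$. By symmetry, assume the first has weight $\equiv2$. Closing it with $A\cup B',\ x,\ A\cup B$ gives an odd hole whose vertices lie in $S\setminus\{x'\}$. Both cases contradict the choice of $C$.

3) *Some ring gives an odd hole.*

Three crossing traces cannot share a vertex, since $C$ is a cycle. They cannot form a triangle, since each has one vertex in each factor. By 2), each port therefore has at most two crossing edges. If it has two, they are consecutive edges of $C$.

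Cut each crossing edge into its two petals. Replace every other joined edge of $C$ by the one of its two petals which meets $S$. This breaks $C$ into segments, each lying in one factor.

A segment with only one vertex has both ends at the same port, by (ii). Keep that vertex and one end petal as an apex. Apexes arise exactly at the ports with two crossing edges. No two apexes are consecutive, since that would give three crossing edges at one port or $|S|=2$. All remaining segments are strands.

Successive strands are thus separated either by one crossing edge, or by an apex and its two crossing edges. No port is used for two such separations. Condition (R1) holds because $C$ is chordless and its traces are distinct. Condition (R2) holds because each interior petal came from a joined edge whose other petal misses $S$.

We have obtained a ring. All incidences of joined edges have weight $+1$, so its hole has weight $w(C)$.

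4) *This ring can be reduced to an obstruction.*

Let it have length $m$ and $f$ folds. We may replace a strand by any substrand with the same two end ports, in either order. This preserves (R1). It also preserves (R2), since $S$ and the set of interior petals only shrink.

If $m=1$, then $f$ is odd by Lemma 2. Keep the part of the strand from its first to its third petal at $h_1$. This gives kind (a).

Let $m\ge2$. List the ports of the end petals and folds of a strand in order. This is a word in two letters whose first and last letters differ. Some two consecutive letters differ, so the strand contains a link with the same end ports. If $m$ is odd, replace every strand by such a link. This gives kind (c).

If $m$ is even, then $f$ is odd by Lemma 2, so some strand has an odd number of folds. Its word has odd length and different end letters, so it does not alternate. It therefore contains three consecutive letters of the form $ggh$ or $ghh$ with $g\ne h$. These give a substrand with exactly one fold. Use this substrand, and replace all other strands by links. This gives kind (b). ∎

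We next identify a hypothesis on the individual factors which makes the conclusion of Carducci's theorem true.

**Definition:** A balanced factor is *quiet* if no incidence at a terminal is the unique chord of a cycle.

Equivalently, the factor remains balanced when any one nonzero entry in a terminal column is replaced by zero. Quietness can therefore be tested in polynomial time by [16].

**Theorem 2:** For every $i$, the $i$-join of two quiet factors is balanced. Conversely, if a balanced $i$-factor $H_1$ is not quiet, then there is a quiet ordinary factor $H_2$, with only $i$ nonterminal vertices, such that $H_1*H_2$ is not balanced.

**Proof:** We show that every obstruction gives a unique chord at a terminal.

In kind (a), the strand and its terminal form a cycle whose only chord goes to the fold. In kind (b), let the strand with the fold have end ports $g,h$. Together with $v_g,e,v_h$ it forms a cycle whose only chord joins the fold to its terminal.

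In kind (c), two consecutive links lie in the same factor. That factor therefore has distinct ports $g,h,k$, a link $Q$ from $g$ to $h$, and a link $Q'$ from $h$ to $k$, which are disjoint and have no incidence between them. Choose such ports and links with minimum total length.

Suppose $Q$ contains a petal at $k$. The part of $Q$ from its end at $g$ to the first such petal is a link from $g$ to $k$. With $Q'$ it forms a shorter pair, a contradiction. Likewise, $Q'$ contains no petal at $g$. Hence $ev_h$ is the unique chord of the cycle $e,v_g,Q,v_h,Q',v_k$. The first assertion now follows from Theorem 1.

For the converse, let $Z$ be a cycle of $H_1$ whose unique chord is at a terminal. Then $w(Z)\equiv2$. Let $H_2$ have petals $\emptyset$ and $\{y_h\}$ at every port $h$. If $Z$ contains the base edge, with neighbors $v_g,v_k$ on $Z$, also give $H_2$ the inner edge $\{y_g,y_k\}$. The graph $G(H_2)$ has at most one cycle, and that cycle has length 8, so $H_2$ is quiet.

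Make the following replacements in $Z$:

* each terminal $v_h$ becomes $y_h$;
* the base edge, if present, becomes $\{y_g,y_k\}$;
* a petal $A$ at $h$ becomes $A\cup\{y_h\}$ if it is next to $v_h$ on $Z$, and becomes $A\cup\emptyset$ otherwise.

This preserves the weight, removes the chord and creates no new chord. The result is an odd hole of the join. ∎

For $i\le2$, Theorem 1 takes a particularly simple form. Call a port $h$ of a factor *multiple* if two of its petals are different as sets. Call it *open* if the factor has a link and a petal at $h$ containing no vertex of that link. An open port is multiple. If $i=1$, there are no links and no open ports.

**Corollary 1:** Let $i\le2$, and let $H_1,H_2$ be balanced proper $i$-factors. Their join is unbalanced if and only if, for some $h$, one factor has a cycle $Z$ with a unique chord, this chord is at $v_h$, and either

(1) $Z$ avoids the base edge and $h$ is multiple in the other factor, or

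(2) $Z$ contains the base edge and $h$ is open in the other factor.

**Proof:** An obstruction has length at most 2, so it has exactly one fold, say at port $h$.

If all its strands lie in one factor, they form a cycle as in (1) with the terminals of their end ports. In the other factor, the apex petal at $h$ differs from the petal given by (R2), so $h$ is multiple. If its strands lie in different factors, the strand with the fold forms a cycle as in (2) with $v_1,e,v_2$. The other strand and (R2) show that $h$ is open.

Conversely, the chord of $Z$ joins $v_h$ to a petal, because $e$ has degree at most 2. In case (2), delete $v_1,e,v_2$ from $Z$. The remaining strand and the link which makes $h$ open form an obstruction of kind (b).

In case (1), deleting the terminals from $Z$ leaves one or two strands, with one fold in total. In the other factor choose petals $B,B'$ at $h$ and a vertex $y\in B\setminus B'$, and use the apex $B,y$. If $Z$ contains the second terminal, also use any apex at the second port.

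Condition (R1) for the apexes follows from (ii), and $B'$ gives (R2) at $h$. An interior petal at the second port occurs only if $Z$ avoids that terminal. In that case any petal of the other factor at that port gives (R2). ∎

The next two constructions use the following gadgets. A *plain gadget* between ports $g$ and $h$ has new vertices $x,x'$, a petal $\{x\}$ at $g$, a petal $\{x'\}$ at $h$, and an inner edge $\{x,x'\}$. A *folded gadget* has one more vertex $p$, and has petals $\{x,p\}$ and $\{p\}$ in place of $\{x\}$. It contains exactly three strands: a link, a strand from $g$ to $h$ with one fold, and a strand from $g$ to $g$ with no fold.

A factor made of one gadget for each edge of a simple bipartite graph $\Gamma$ on the ports is balanced. Indeed, a hole through a vertex $p$ has length 4, and a hole through $e$ has length 8. Every other hole follows a cycle of $\Gamma$ and uses six incidences for each edge of that cycle.

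**Example 2:** Let $i=m\ge2$. Give $H_1$ plain gadgets along the path $1,2,\dots,m$, with one of them folded if $m$ is even. Give $H_2$ a plain gadget between $m$ and $1$, and additional petals $\emptyset,\{y_h\}$ at every port. Both factors are balanced. They contain an obstruction of length $m$, and none of any other length.

Carducci also considered choosing the correspondence between terminals so as to obtain a balanced join. This problem is hard.

**Proposition 1:** Given two ordinary balanced $i$-factors, not necessarily proper and with $i$ part of the input, it is NP-complete to decide whether the terminals of one can be renumbered so that the join is balanced.

**Proof:** The problem is in NP by [16]. The feedback vertex set problem for undirected graphs is NP-complete [13], and subdividing every edge does not change its optimum. It is therefore NP-complete to decide whether a bipartite graph $\Gamma$ has an induced forest on $k$ vertices.

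Let $H_1$ have a port for each vertex of $\Gamma$ and a folded gadget for each edge. Let $H_2$ have no inner edges, an empty petal at every port, and one further petal $\{y_h\}$ at each of $k$ ports. A renumbering matches these $k$ ports with a set $K$ of vertices of $\Gamma$.

The factor $H_2$ has no strands. Every ring therefore has all its strands in $H_1$ and an apex at each of its ports, so its ports lie in $K$. Condition (R2) always holds. There is no obstruction of length 1 or 2, and any longer ring follows a cycle of $\Gamma[K]$. Conversely, every cycle of $\Gamma[K]$ is even and gives an obstruction of kind (b). By Theorem 1, the join is balanced exactly when $\Gamma[K]$ is a forest. ∎

**Proposition 2:** For every $i\ge3$, there are two perfect graphs, each with a specified clique of $i$ terminals, whose $i$-join is imperfect for every correspondence between the terminals.

**Proof:** Let $G_1$ be the terminal clique with a pendant vertex at each terminal. Let $G_2$ be the terminal clique together with paths $v_h,y_h,y'_{h+1},v_{h+1}$ for $h=1,2,3$, with subscripts modulo 3. Both graphs are obtained from complete graphs and 4-cycles by clique identification, so both are perfect.

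Let $x_h$ be the pendant vertex of $G_1$ whose terminal is matched with $v_h$. Then
$$x_1,\ y_1,\ y'_2,\ x_2,\ y_2,\ y'_3,\ x_3,\ y_3,\ y'_1$$
is a chordless 9-cycle of the join. ∎

## Decompositions

To use a join in a recognition algorithm, one needs two blocks which are both balanced exactly when the join is. Example 1 shows that the factors themselves will not serve. For 1-joins of graphs, suitable blocks are given in [4, Proposition 5.2]. We now construct blocks for 1-joins and 2-joins of hypergraphs.

**Definition:** Let $K$ be a proper $i$-factor with $i\le2$. Its *marker* $T(K)$ is the following ordinary factor.

* It has a petal $\{z_h\}$ at each port $h$.
* If $h$ is open in $K$, it also has an empty petal at $h$.
* If $h$ is multiple but not open in $K$, it also has a petal $\{z_h,y_h\}$ at $h$.
* If $i=2$, it has the inner edge $\{z_1,z_2\}$.

The marker has at most four nonterminal vertices, and it can be found by connectivity tests. Port $h$ is open exactly when, after deleting the terminals and the vertices of some petal at $h$, a path remains between petals at the two ports. A shortest such path is the required link.

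**Theorem 3:** Let $i\le2$, and let $H_1,H_2$ be proper $i$-factors, not assumed to be balanced. If $i=2$, assume that each has a link of weight $\equiv0$. Then $H_1*H_2$ is balanced if and only if $H_1*T(H_2)$ and $T(H_1)*H_2$ are balanced.

When both factors have links, the assumption on weights costs nothing. Choose one link in each factor. If their weights differ modulo 4, they form an odd hole of the join. If both weights are $\equiv2$, multiply by $-1$ the joined rows at port 2 and the columns occurring in them. This preserves (iii) and changes the weight of each link by 2 modulo 4.

**Proof of Theorem 3:** Let $K$ be a proper factor, with a link of weight $\equiv0$ if $i=2$. We first show that if $H_1*K$ is balanced, then so is $H_1$.

For $i=1$, retain from $K$ just one nonempty petal and one of its vertices. The corresponding induced subgraph of $G(H_1*K)$ is $G(H_1)$ without the pendant node $e$. For $i=2$, retain just the link. The corresponding induced subgraph is $G(H_1)$ with the path $v_1,e,v_2$ replaced by a path of the same weight modulo 4. In both cases an odd hole of $H_1$ would give one in the join.

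Thus either side of the claimed equivalence implies that $H_1$ and $H_2$ are balanced, and we may assume that they are.

The holes of a marker have length 4 or 8. Each edge of a marker has at most two neighbors lying on cycles, so no cycle has a chord. Hence markers are quiet. By construction, $T(K)$ has the same multiple ports and the same open ports as $K$.

By Corollary 1, $H_1*T(H_2)$ is therefore unbalanced exactly when a cycle of $H_1$ satisfies (1) or (2) with respect to $H_2$. The symmetric statement holds for $T(H_1)*H_2$. Applying Corollary 1 to $H_1*H_2$ completes the proof. ∎

Call two balanced $i$-factors $K,K'$ *interchangeable* if, for every balanced $i$-factor $L$, the joins $L*K$ and $L*K'$ are both balanced or both unbalanced.

**Theorem 4:** For each fixed $i$, there is a finite set $\mathcal T_i$ of balanced $i$-factors such that every balanced $i$-factor is interchangeable with one of them. For each fixed $i$, there is an $O(N^9)$ algorithm which decides whether the join of two balanced $i$-factors is balanced, where $N$ is their total number of vertices and edges.

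The join may have on the order of $N^2$ edges, so applying [16] to it directly gives only the bound $O(N^{18})$.

**Proof:** Consider any family of pieces in one factor which satisfies (R1) and consists of at most $i$ apexes and at most $i$ strands, each with at most one fold. Its *pattern* records:

* the end ports and the number of folds of each strand;
* the ports of the apexes;
* the set of ports at which the strands have interior petals;
* the set of ports at which the factor has a petal missing all vertices of the family.

There are finitely many patterns. Whether two families in different factors form an obstruction depends only on their patterns. By Theorem 1, balanced factors with the same set of patterns are interchangeable. Let $\mathcal T_i$ contain one balanced factor for each set that occurs.

Given $H_1,H_2$, test $T*H_2$ for every $T\in\mathcal T_i$. Choose $T'\in\mathcal T_i$ which gives the same answers in place of $H_2$. Since $H_1$ is interchangeable with a member of $\mathcal T_i$, the join $H_1*H_2$ is balanced exactly when $H_1*T'$ is. We have used a constant number of tests on hypergraphs of size $O(N)$, so [16] gives the bound. ∎

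The set $\mathcal T_i$ is built into the algorithm for each $i$. We do not give a method for constructing it in general.

Finally, we apply all the 1-joins of a graph at once. The *frontier* of a set of vertices consists of its members which have a neighbor outside the set. A *split* of a connected graph is a partition into two sets, each with at least two vertices, whose frontiers are completely adjacent.

Cunningham's split decomposition [11] of a connected graph $G$ with at least three vertices is a tree whose leaves are the vertices of $G$. Each tree edge either cuts off one vertex or determines a split. At an internal node $t$, the incident tree edges $u$ partition the vertices of $G$ into sets $L_u$ with frontiers $Y_u$. Between two of these frontiers, either all edges are present or none are. The *quotient* $G_t$ is the graph induced by one vertex from each $Y_u$. The decomposition, with its quotients, can be computed in linear time [12].

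Let $G_t^+$ be the subgraph induced by two nonadjacent vertices from each $Y_u$ which is not a clique, and one vertex from every other $Y_u$.

**Theorem 5:** A connected graph $G$ with at least three vertices is balanced if and only if $G_t^+$ is balanced for every internal node $t$ of its split decomposition.

**Proof:** The clique matrix of an induced subgraph is a submatrix of the clique matrix of $G$. This proves necessity.

Suppose $G$ is unbalanced, and let $M$ be a minimal unbalanced induced subgraph. It is connected and has at least five vertices, since all smaller graphs are balanced.

We claim that one side of every split $(U_1,U_2)$ of $M$ consists of two nonadjacent frontier vertices. (This can also be deduced from [4, Proposition 5.2].) The two factors are clique hypergraphs of proper induced subgraphs of $M$, so they are balanced. By Corollary 1, after exchanging sides if necessary, the first factor has a unique chord at its terminal and the frontier of $U_2$ has two maximal cliques. Choose nonadjacent $y,y'$ in that frontier. By Corollary 1 again, $M[U_1\cup\{y,y'\}]$ is unbalanced. Minimality gives $U_2=\{y,y'\}$, proving the claim.

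Every tree edge therefore has exactly one side containing at most two vertices of $M$. Direct the edge away from that side. Some node $t$ has no outgoing edge, and it is not a leaf.

Each set $L_u$ at $t$ contains at most two vertices of $M$. A single such vertex lies in $Y_u$, because $M$ is connected. Two such vertices are nonadjacent and lie in $Y_u$, by the claim. Hence $M$ is isomorphic to an induced subgraph of $G_t^+$. ∎

A *parity graph* is a graph in which all chordless paths between any two given vertices have lengths of the same parity. Every distance-hereditary graph is a parity graph. Cicerone and Di Stefano [6] proved that a connected graph is a parity graph exactly when all its quotients are complete or bipartite.

**Corollary 2:** A parity graph is balanced if and only if it has no induced $K_{2,2,2}$. This can be decided in linear time.

**Algorithm 1** (for each component of a parity graph with at least three vertices):

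(1) Compute the split decomposition.

(2) Determine which frontiers $Y_u$ are cliques.

(3) Report "unbalanced" if some complete quotient has three frontiers which are not cliques. Otherwise report "balanced".

**Justification for Algorithm 1 and proof of Corollary 2:** If $G_t$ is bipartite, then $G_t^+$ is bipartite and hence balanced.

Suppose $G_t$ is complete and exactly $d$ of its frontiers are not cliques. If $d\le2$, deleting the all-ones columns of the clique matrix of $G_t^+$ leaves a submatrix of the clique matrix of a 4-cycle. An all-ones column cannot lie on an odd hole, so $G_t^+$ is balanced.

If $d\ge3$, then $G_t^+$ contains an induced $K_{2,2,2}$, say with parts $\{a,a'\},\{b,b'\},\{c,c'\}$. This graph is unbalanced, because its cliques $abc'$, $ab'c$, $a'bc$ form an odd hole with $a,b,c$. Theorem 5 now gives both the characterization and the correctness of step (3).

For step (2), a frontier $Y_u$ is a single vertex if $u$ leads to a leaf. Otherwise $u$ leads to an internal node $t'$, and $Y_u$ is the union of the frontiers at $t'$ which correspond to neighbors of $u$ in $G_{t'}$.

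If $G_{t'}$ is complete, this union is a clique exactly when all those frontiers are cliques. This is checked by keeping a count at $t'$. If $G_{t'}$ is bipartite, the union is a clique exactly when there is only one such frontier and it is a clique. One pass up the rooted tree and one pass down therefore complete step (2) in linear time. ∎

## Conclusion

Compatible bicolorings do not ensure that an $i$-join is balanced. For balanced factors, the exact condition is the absence of the three kinds of rings in Theorem 1. Each such ring requires a unique chord at a terminal, and excluding these chords gives a composition theorem valid for every $i$.

These results do not improve the running time for recognizing an arbitrary balanced matrix. It would be useful to find explicit markers for $i\ge3$, and to know whether their size can be bounded by a polynomial in $i$. It would also be useful to detect a unique chord at a given terminal without calling a general recognition algorithm.
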